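# A Sharp Model-Size Threshold for Extended Fiducial Inference via Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended fiducial inference has been proposed as a prior-free way to quantify the uncertainty of treatment effects with neural networks of size $p\asymp n^{\zeta}$, for any $\zeta<1$. This paper determines when the fiducial distribution that the method targets is consistent. We study tanh networks of any fixed depth whose last hidden layer grows and is fed by a narrowest layer, of width $w$. With weights in a Euclidean ball of any fixed radius, and for every nonconstant true network in its interior, the fiducial distribution is consistent if and only if $p^{1+1/w}=o(n)$. The admissible exponents are therefore exactly $\zeta<w/(w+1)$, which is $\zeta<1/2$ when $w=1$. Above the threshold the fiducial distribution forgets the covariates, and the treatment effect of every individual converges to the unadjusted difference in means. The same exponent appears under entrywise weight bounds. In contrast, the uniform-prior posterior on the same models, and the fiducial distribution for one-hidden-layer ReLU networks, are consistent for every $\zeta<1$. The tanh results also apply to the generalized fiducial distribution and the Jeffreys posterior.

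## 1 Introduction

Many causal studies are described by data-generating equations of the form
$$
y_i=c_0(x_i)+\tau_0(x_i)t_i+\sigma z_i,\qquad i=1,\dots,n, \tag{1}
$$
with covariates $x_i\in\mathbb R^d$, treatments $t_i\in\{0,1\}$ and standardized errors $z_i$. Under strong ignorability, $\tau_0(x)$ is the conditional average treatment effect (CATE) and $\mathbb E\tau_0(X)$ is the average treatment effect (ATE). A third target is the predictive individual treatment effect (ITE) $Y(1)-Y(0)$ of Lei and Candès (2021). An analysis that ignores the covariates estimates instead
$$
\Delta=\mathbb E(Y\mid T=1)-\mathbb E(Y\mid T=0). \tag{2}
$$

Kim and Liang (2025) model $c_0$ and $\tau_0$ by neural networks and apply the extended fiducial inference (EFI) of Liang, Kim and Sun (2025). EFI imputes the errors and maps them to parameters through a learned inverse function. From the consistency of this inverse function, Kim and Liang conclude that uncertainty is properly quantified for models of size $n^\zeta$ with any $\zeta<1$. This would go well beyond the range $\zeta<1/2$ of classical normal approximation (Portnoy, 1988).

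An accurate inverse function, however, returns the right parameter only when it is given the right errors. It remains to ask whether the imputed errors are right. We grant EFI an exact inverse and exact sampling, and answer this question as follows.

(i) For tanh networks in a Euclidean ball, with a growing last hidden layer fed by a narrowest layer of width $w$, consistency holds exactly when $p^{1+1/w}=o(n)$. There is no logarithmic gap. For $w=1$ it fails on the whole range $1/2\le\zeta<1$.

(ii) Above the threshold, both networks collapse to constants and the CATE converges to $\Delta$ for every individual.

(iii) The failure is not forced by the size of the model. A uniform prior on the same parameter set is consistent for all $\zeta<1$, and so is the fiducial distribution for one-hidden-layer ReLU networks.

The closest earlier work is that of Abbott and Machta (2023); see also Quinn et al. (2023). Through computations with up to 26 parameters and an explicit cone example, they show that Jeffreys' prior can be badly biased by the volume of directions too thin to be seen in the data. That mechanism drives our results too. The link between such thin directions and Vandermonde matrices or polynomial approximation is due to Waterfall et al. (2006) and Quinn et al. (2019). These works do not give a consistency threshold, which requires matching upper and lower bounds on the volume.

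Among other related results, Watanabe (2001) studies Jeffreys' prior for singular models of fixed size. Stein (1959) gives a high-dimensional failure of fiducial coverage, but in linear regression the fiducial distribution of the mean function remains consistent whenever $p=o(n)$. Contraction theorems for Bayesian networks, such as those of Polson and Ročková (2018) and Kong and Kim (2024), rest on prior mass bounds for explicit weight priors and do not cover the fiducial measure.

Section 2 reviews the fiducial distribution, and Section 3 states the theorems. Section 4 works through an example, and Section 5 gives the consequences for treatment effect intervals. Section 6 discusses the scope of the results. The theorems are proved in the supplement.

## 2 A Brief Review of the Extended Fiducial Distribution

Let $f_\theta(x,t)=c_\theta(x)+\tau_\theta(x)t$, with $\theta$ in a compact set $\Theta\subset\mathbb R^p$, and let $f_0$ be the true regression function. We identify functions with their vectors of values on the sample. The errors that solve (1) for some parameter form the zero-energy set
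$$
\mathcal Z_n=\{(y-f_\theta)/\sigma:\theta\in\Theta\}.
$$
EFI samples errors near this set at a temperature $\epsilon$, and its theory concerns the limit $\epsilon\downarrow0$. Following Kim and Liang (2025, Section 2), the extended fiducial distribution (EFD) is the probability measure proportional to
$$
\pi_0^{\otimes n}(z)\,\nu(dz). \tag{3}
$$
Here $\pi_0$ is the error density, and $\nu$ is the intrinsic (Hausdorff) measure on $\mathcal Z_n$ in its top dimension. We take $\pi_0$ to be standard normal and $\sigma$ to be known. We write $\Pi_n$ for the EFD and for the law it induces on $(c_\theta,\tau_\theta)$.

For tanh networks, Lemma S1 shows that (3) is equivalent to
$$
\Pi_n(d\theta)\propto \exp\Big\{-\frac{\|y-f_\theta\|^2}{2\sigma^2}\Big\}J(\theta)\,d\theta,\qquad J(\theta)=\det\big(\nabla f_\theta^\top\nabla f_\theta\big)^{1/2}, \tag{4}
$$
where $\nabla f_\theta$ is the $n\times p$ Jacobian. This is also the Jeffreys posterior, and the $\ell_2$ generalized fiducial distribution of Hannig et al. (2016).

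Put
$$
D(\theta)=n^{-1/2}\|f_\theta-f_0\|.
$$
Then $D/\sigma$ is the root mean square distance between the imputed and the true errors. We call the EFD *consistent* if $\Pi_n(D>\eta)\to0$ in probability for every $\eta>0$.

## 3 The EFD for Large Models

### 3.1 The Threshold for Tanh Networks

Each of $c_\theta$ and $\tau_\theta$ is a network, with its own parameters, of the form
$$
g(x)=\mu+\sum_{j=1}^K a_j\tanh\big(v_j^\top h_\phi(x)+b_j\big). \tag{5}
$$
The map $h_\phi:\mathbb R^d\to\mathbb R^w$ consists of a fixed number of fully connected tanh layers of fixed widths, with unknown weights and biases $\phi$. We require that no earlier layer, including the input, is narrower than $w$. Having no such layers, so that $h(x)=x$ and $w=d$, gives the ordinary one-hidden-layer network. In all cases $p=2(w+2)K+O(1)$.

In each network $|\mu|\le M$. The remaining parameters range either over the Euclidean *ball* of radius $R$, or over the *box* in which each lies in $[-R,R]$. The constants $M$ and $R$ are fixed.

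**Assumption 1.** The pairs $(x_i,t_i)$ are i.i.d. The covariates take values in a rectangle $\mathcal X\subset[-1,1]^d$, with a density bounded away from $0$ and $\infty$. The propensity score is bounded away from $0$ and $1$. The $z_i$ are i.i.d. $N(0,1)$ and independent of the design.

**Assumption 2.** The functions $c_0,\tau_0$ are fixed networks of the form (5) with $K_0\ge 1$ neurons in the last hidden layer, whose parameters satisfy the constraints strictly. Also $M>\max\{|\mathbb E(Y\mid T=0)|,|\Delta|\}$, $K\to\infty$ and $p\log n=o(n)$.

**Theorem 3.1.** *Suppose Assumptions 1–2 hold for the ball.*

*(i) If $p^{1+1/w}/n\to0$, the EFD is consistent.*

*(ii) If $\liminf p^{1+1/w}/n>0$ and $c_0,\tau_0$ are not both constant, there is an $\eta>0$ such that $\Pi_n(D\le\eta)\to0$ in probability.*

*(iii) If $p^{1+1/w}/n\to\infty$, then for every $\eta>0$, in probability,*
$$
\Pi_n\Big(\sup_{\mathcal X}|c_\theta-\mathbb E(Y\mid T=0)|+\sup_{\mathcal X}|\tau_\theta-\Delta|>\eta\Big)\to0 .
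$$

The proof of (ii) applies along subsequences. Hence, at every nonconstant truth, the EFD is consistent if and only if $p=o(n^{w/(w+1)})$.

In the ball, the neurons share one norm budget. The next theorem shows that the same exponent appears when they do not.

**Theorem 3.2.** *(i) Under Assumptions 1–2 for the box, the EFD is consistent if $p^{1+1/w}/n\to0$.*

*(ii) Consider two hidden layers of widths $w$ and $K$, with $d\ge2w$. For every $R$ there is a randomized experiment satisfying Assumptions 1–2 for the box, and an $\eta>0$, such that $\Pi_n(D\le\eta)\to0$ in probability whenever $p^{1+1/w}/n\to\infty$.*

**Remark 1.** Each fiducial probability that vanishes in these theorems is shown to be exponentially small in $n$. The conclusions therefore survive multiplying (4) by any function that is uniformly $e^{o(n)}$. For example, the $\ell_\infty$ generalized fiducial distribution replaces $J$ by the sum of the absolute $p\times p$ minors of $\nabla f_\theta$. This sum lies between $J$ and $n^{p/2}J$, so the threshold is the same.

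### 3.2 Consistency for Every $\zeta<1$

**Theorem 3.3.** *Suppose Assumptions 1–2 hold. For each distribution below there is a constant $C$ such that the mass of $\{D^2>Cp\log n/n\}$ tends to zero in probability.*

*(i) The posterior for the tanh networks (5) under the uniform prior on the ball or the box.*

*(ii) The EFD (3) for one-hidden-layer networks in the ball, with tanh replaced by ReLU, provided that in each true network the hyperplanes $\{v_j^\top x+b_j=0\}$ are distinct and meet the interior of $\mathcal X$.*

Thus, for one hidden layer, the admissible exponent depends on the activation function. It is $d/(d+1)$ for tanh and $1$ for ReLU.

## 4 An Illustrative Example

Let $X$ be uniform on $[-1,1]$, and set
$$
P(T=1\mid x)=\tfrac12-\tfrac x4,\qquad c_0(x)=7\tanh x,\qquad \tau_0\equiv1 .
$$
Fit one-hidden-layer tanh networks in the ball, with $R=10$, $M=2$ and $p\asymp n^\zeta$. The model is correctly specified and there is no unmeasured confounder. We have
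$$
\Delta=1-7\int_0^1x\tanh x\,dx\approx-0.97 .
$$
For $\zeta<1/2$, the EFD of the ATE concentrates at the true value $1$. (Networks in the ball are uniformly Lipschitz, so convergence in $D$ gives uniform convergence.) For $1/2<\zeta<1$, it concentrates at $\Delta$, which has the wrong sign.

The reason is as follows. Most slopes $v_j$ in the ball are small, so the $3K$ Jacobian columns of the neurons are nearly collinear. They are separated only by successive Taylor coefficients, as in a Vandermonde determinant. Multiplying the slopes by $s$ therefore multiplies $J$ by roughly $s^{9K^2/2}$. The log-likelihood varies by only $O(n)$ over the whole model. Once $K^2\gg n$, the EFD spends its entire norm budget on the slopes and leaves none for the output weights.

## 5 Consequences for Individual Treatment Effects

For a new subject with covariates $x$, Kim and Liang (2025) form an ITE prediction interval from the quantiles of $\tau_\theta(x)+\sqrt2\sigma Z$, with $Z$ standard normal and independent of $\theta$. Let $\Phi$ be the standard normal distribution function and $z^*=\Phi^{-1}(1-\alpha/2)$.

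**Corollary 5.1.** *In the setting of Theorem 3.1(iii), consider equal-tailed intervals of level $1-\alpha$.*

*(i) The coverage of the CATE interval tends to zero at every $x$ with $\tau_0(x)\ne\Delta$. This is almost every $x$, unless $\tau_0\equiv\Delta$.*

*(ii) The coverage of the ATE interval tends to zero if $\mathbb E\tau_0(X)\neq\Delta$.*

*(iii) If the two potential outcomes have independent errors, the coverage of the ITE prediction interval at $x$ tends to*
$$
\Phi(z^*+B)+\Phi(z^*-B)-1,\qquad B=\frac{\tau_0(x)-\Delta}{\sqrt2\,\sigma},
$$
*which is below $1-\alpha$ whenever $B\ne0$.*

*Proof.* By Theorem 3.1(iii), the endpoints of the first two intervals converge to $\Delta$, and those of the third converge to $\Delta\pm\sqrt2\sigma z^*$. The second sentence of (i) holds because $\tau_0$ is analytic. ∎

Parts (i) and (iii) apply to randomized experiments as well. There the EFD recovers the ATE but asserts that the effect is the same for everyone.

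## 6 Discussion

The EFD uses no explicit prior, but it weights each function by a volume. For the smooth networks studied here, the logarithm of this volume varies on the scale $p^{1+1/w}$. It is this quantity, and not $p$, that must be small compared with $n$. A more accurate inverse network or sampler cannot remove the problem, since both were taken to be exact.

The results have three limitations. First, they concern the zero-temperature distribution (3) on a fixed ball or box. They do not contradict the simulations of Kim and Liang (2025), which use $\epsilon=0.1$. They do show that good behavior in large models cannot in general be justified by closeness to (3). Second, only the last hidden layer grows, and it must be fed by a narrowest layer. Other architectures and rapidly growing weight bounds remain open. Third, the positive results give consistency, not exact coverage, whose threshold may be lower.

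# Appendix: Supplement

## §1 Theoretical Proofs

### §1.1 Outline of the Proof

Section §1.2 reduces fiducial probabilities to comparisons of $J$ at two points. Sections §1.3 and §1.4 show that on the ball $\sup J=K^{-N}e^{O(N+p\log n)}$, for an integer $N\asymp p^{1+1/w}$, and that this value is also attained near the truth. Section §1.5 uses these matching bounds to show that $J$ behaves like a homogeneous function of degree $N$ in the small slopes. Section §1.6 proves the theorems.

All statements hold for large $n$, on events of probability tending to one. Constants $C$ do not depend on $n$ or $K$.

Let $F(\theta)$ be the exterior product of the columns of $\nabla f_\theta$, that is, the vector of its $p\times p$ minors. Then $J=\|F\|$ for real $\theta$, and $F$ extends holomorphically in the parameters. We write $F=F_c\wedge F_\tau$ for the factors from the two networks. We repeatedly use the Hadamard–Fischer inequality $\|A\wedge B\|\le\|A\|\|B\|$ for products of columns. Every column that occurs below has norm at most $n^C$.

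List the monomials in $w$ variables by nondecreasing degree. Let $\deg_l$ be the degree of the $l$-th, and define
$$
k_l=\max(\deg_l-1,0),\qquad N(q)=\sum_{l\le(w+2)q}k_l,\qquad N=N(K).
$$
Put $m=K^{1/w}$ and $\mathcal E=N+p\log n$. Counting monomials gives
$$
k_l\le Cm\ \ \text{for } l\le(w+2)K,\qquad N\asymp Km\asymp p^{1+1/w},\qquad N-N(K-q)\le Cqm. \tag{S1}
$$

### §1.2 Reduction to a Comparison of Volumes

We use two identifiability theorems.

- **Fefferman (1994)**, as restated by Vlačić and Bölcskei (2019). Fully connected tanh networks with parameters outside a null set are determined, among such networks, by their output function, up to permutations and sign changes of hidden neurons. The generic parameters have nonzero biases with distinct absolute values in each layer, and are preserved by these symmetries. We apply this to $\tanh g$.
- **Sontag (2002, Theorem 2).** For a family of functions that is jointly analytic in the input and in $r$ parameters, almost every set of $2r+1$ inputs separates all distinct functions in the family.

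**Lemma S1.** *For almost every parameter of a network (5), the derivatives with respect to the parameters are linearly independent functions. Moreover, (3) and (4) define the same law of $(c_\theta,\tau_\theta)$.*

*Proof.* By the two theorems, evaluation at sufficiently many generic inputs is finite-to-one on the generic parameters. Suppose its rank were everywhere deficient. The constant rank theorem would then foliate an open set by fibers of positive dimension, and by Fubini's theorem some fiber would contain infinitely many generic parameters. So the rank is full somewhere, and almost everywhere by analyticity. (Grohs and Trödler, 2026, give a more precise result.)

By Sontag's theorem, the control values determine $c_\theta$, and the treated values then determine $\tau_\theta$. The symmetry group preserves $\Theta$ and acts freely on generic parameters. Hence $\theta\mapsto(y-f_\theta)/\sigma$ has constant multiplicity on the generic part of $\Theta$, and the rest has a $\nu$-null image. The area formula gives (4). ∎

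The next lemma passes from a complex point to a real interval. It is a standard consequence of the Bernstein–Walsh inequality.

**Lemma S2.** *For each interval $I\subset[0,2]$ of positive length there is a constant $C_I$ with the following property. Let $G$ be a vector-valued holomorphic function on $|s|\le\Lambda$, where $\Lambda\ge C_I$. If $\sup\|G\|\le e^A\|G(s_0)\|$ for some $|s_0|\le1$, then*
$$
\max_I\|G\|\ge\|G(s_0)\|\exp\{-C_I(1+A/\log\Lambda)\}.
$$

*Proof.* After projecting on $G(s_0)$ and rescaling, assume $G$ is scalar and $G(s_0)=1$. For $\Lambda\ge4$, its Taylor polynomial $P$ of degree $k$ has error at most $e^A(2/\Lambda)^k$ on $|s|\le2$. The Bernstein–Walsh inequality gives $|P(s_0)|\le B^k\max_I|P|$, with $B=B(I)\ge1$. If $\Lambda\ge4B^2$ and $k=\lceil2(A+\log4)/\log\Lambda\rceil$, the error is at most $B^{-k}/4$. Hence $\max_I|G|\ge B^{-k}/2$. ∎

**Lemma S3.** *For every measurable $S\subset\Theta$ and every $\theta'\in\Theta$ with $J(\theta')\ge e^{-n^3}$,*
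$$
\Pi_n(S)\le e^{Cp\log n}\sup_{\theta\in S}\frac{J(\theta)}{J(\theta')}\exp\Big\{\frac{n}{4\sigma^2}\big(3D(\theta')^2-D(\theta)^2\big)\Big\}.
$$

*Proof.* The log-likelihood ratio is $\ell(\theta)=\sigma^{-1}\langle z,f_\theta-f_0\rangle-nD(\theta)^2/(2\sigma^2)$. For fixed $\theta$, the first term exceeds $nD^2/(8\sigma^2)+u$ in absolute value with probability at most $2e^{-u/4}$. The model has an $n^{-3}$-net in the supremum norm with at most $e^{Cp\log n}$ elements. A union bound gives, uniformly in $\theta$,
$$
-\frac{3nD^2}{4\sigma^2}-Cp\log n\le\ell\le-\frac{nD^2}{4\sigma^2}+Cp\log n. \tag{S2}
$$

Let $\Omega=\theta'+n^{-3}(\Theta-\theta')\subset\Theta$. On $\Omega$, the quantity $nD^2$ varies by $O(1)$. For $\theta''\in\Omega$, the function $s\mapsto F(\theta'+s(\theta''-\theta'))$ is holomorphic and bounded by $e^{Cp\log n}$ on $|s|\le2$, because all preactivations have imaginary part $O(n^{-3})$. Project it on the direction of $F(\theta')$, and let $P$ be the Taylor polynomial of degree $k=n^4$. The error on $[0,1]$ is at most $J(\theta')/4$, and $P(0)=J(\theta')$.

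Markov's inequality gives $|P'|\le2k^2\max_{[0,1]}|P|$ on $[0,1]$. So $|P|\ge J(\theta')/2$ on a subinterval of length $1/(4k^2)$, and $J\ge J(\theta')/4$ there. Integrating in polar coordinates about $\theta'$,
$$
\int_\Omega J\ge\tfrac14J(\theta')(4k^2)^{-p}|\Omega|\ge J(\theta')\,|\Theta|\,e^{-Cp\log n}.
$$
Together with (S2), this bounds the normalizing constant in (4) from below. The numerator is at most $|\Theta|\sup_S e^\ell J$. ∎

### §1.3 Upper Bounds on the Volume

Fix a real $\phi$ and a point $h_0\in[-1,1]^w$, and write the preactivation of neuron $j$ as $\beta_j+v_j^\top(h-h_0)$. Its $w+2$ columns are $\tanh$, $a_j\tanh'$ and $a_jh_i\tanh'$ for $i\le w$, evaluated at this preactivation. In the $\tau$-network they are multiplied by $t$.

**Lemma S4.** *Consider $q$ neurons of one network, with possibly complex parameters. Suppose the $a_j$ are bounded, $|\operatorname{Im}\beta_j|\le1/2$, and $|v_j^\top(h-h_0)|\le r_j\le1/2$ on the sample. Let $j(l)$ be the neuron of column $l$. The exterior product $W$ of their columns satisfies*
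$$
\|W\|\le e^{Cp\log n}\max\prod_l(2r_{j(l)})^{i_l},
$$
*where the maximum is over permutations $(i_l)$ of $(k_1,\dots,k_{(w+2)q})$. In particular, if all $r_j\le r$,*
$$
\|W\|\le e^{Cp\log n}(2r)^{N(q)}. \tag{S3}
$$
*Moreover, throughout the ball,*
$$
\max(\|F_c\|,\|F_\tau\|)\le K^{-N/2}e^{C\mathcal E}. \tag{S4}
$$

*Proof.* The functions $\tanh$ and $\tanh'$ are bounded on $|\operatorname{Im}u|\le3/2$. Expand each column about $\beta_j$. The term of order $i$ has norm at most $C\sqrt n\,r_j^i$, and is a polynomial in $h$ of degree at most $i+1$.

Now expand $W$ multilinearly. A nonzero term with orders $(i_l)$ has linearly independent factors. Comparing dimensions, its $l$-th smallest order is at least $k_l$. Write $r_j^i=2^{-i}(2r_j)^i$, use $2r_j\le1$, and sum the geometric series. This gives the first bound and (S3).

For (S4), take $h_0=0$ and order the neurons by decreasing $\|v_j\|$. We may then take $r_j=R\sqrt{w/j}$, which is at most $1/2$ beyond a fixed index $j_0$. For the neurons $j>j_0$, the maximum is at most
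$$
\big(2R\sqrt{w/K}\big)^{N(K-j_0)}\prod_{j\le K}(K/j)^{Cm}\le K^{-N/2}e^{CN},
$$
by (S1) and $K^K/K!\le e^K$. The remaining columns contribute at most $e^{Cp\log n}$. ∎

### §1.4 A Matching Lower Bound

We first find a Taylor coefficient of the volume that has nearly the lowest possible degree and is not too small. Its existence is a statement about interpolation at double points, in the spirit of Alexander and Hirschowitz (1995). The tiling argument below is related to the method of Draisma (2008). Put $K'=K-K_0$.

**Lemma S5.** *Fix $m_0$. For large $K$ there is a set $\mathcal A\subset\mathbb N^w$ of $(w+2)K'$ multi-indices, with*
$$
m_0<|\alpha|\le m_1=O(m)\ \text{ on }\mathcal A,\qquad\sum_{\alpha\in\mathcal A}|\alpha|\le N+CK,
$$
*and with the following property. For $j\le K'$, take the function $\tanh(v_j^\top u+\beta_j)$ and its $w+1$ derivatives in $(v_j,\beta_j)$. Let $H(v,\beta)$ be the determinant of the coefficients of $u^\alpha$, $\alpha\in\mathcal A$, in these functions. Then the Taylor series of $H$ has a monomial of degree at most $N+CK$ whose coefficient has modulus at least $e^{-CN}$.*

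*Proof.* Let $q=\lceil K'/2\rceil$. Split $\{\alpha:m_0<|\alpha|\le m_1\}$ into its even and odd parts $\mathcal B_0,\mathcal B_1$, according to the parity of $|\alpha|$. Choose the least $m_1$ for which both have at least $(w+2)q$ elements. There are then $(w+2)K+O(m^{w-1})$ indices of degree at most $m_1$. So every subset of $\mathcal B_0\cup\mathcal B_1$ has total degree at most $N+CK$. Let $V_i$ be the span of the monomials $v^\alpha$, $\alpha\in\mathcal B_i$.

*Step 1: values and gradients at $q$ generic points are independent functionals on $V_i$.* Each parity class of $\mathbb Z^w$ is a coset of a lattice of rank $w$. Identify it affinely with $\{\xi\in\mathbb Z^{w+1}:\sum_k\xi_k=1\}$. This set is partitioned by the tiles
$$
\{\omega+\mathbf e_0,\dots,\omega+\mathbf e_w\},\qquad \omega\in\mathbb Z^{w+1},\quad\sum_k\omega_k=0,\quad\sum_kk\omega_k\equiv0\pmod{w+1}.
$$
All but $O(m^{w-1})$ points of $\mathcal B_i$ lie in tiles contained in $\mathcal B_i$. Thus $\mathcal B_i$ contains $q$ tiles, with base points $\omega_1,\dots,\omega_q$.

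Consider the monomials in these tiles. Form the determinant of their values and derivatives $v_k\partial/\partial v_k$ at $q$ points $v_1,\dots,v_q$. By Laplace expansion, it is a sum over ordered partitions $(B_j)$ into blocks of size $w+1$, with terms
$$
\pm\prod_j\det\big[(1,\alpha)\big]_{\alpha\in B_j}\;v_j^{\sum_{\alpha\in B_j}\alpha}.
$$
The partition into tiles gives a nonzero term, since each tile is affinely independent.

No other partition gives the same monomial. Indeed, $\sum_j\sum_{\xi\in B_j}\|\xi-\omega_j\|^2$ depends only on the block sums, and equals $(w+1)q$ for the tiles. Each $\xi-\omega_j$ is an integer vector with coordinate sum one. The value $(w+1)q$ therefore forces each to be a basis vector, so $B_j$ is the $j$-th tile. The determinant is thus a nonzero polynomial.

*Step 2: adding the biases.* Evaluation at one more generic point adds an independent functional, as long as the dimension is not exhausted. Since $K'+wq\le\dim V_i$, for generic $v_1,\dots,v_{K'}$ we can prescribe on $V_i$ the values at all points and the gradients at any $q$ of them.

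Now take functions $P_1(v)+\beta P_0(v)$ with $P_i\in V_i$. Prescribing the value and gradient at $(v_j,\beta_j)$ amounts to prescribing
$$
P_0(v_j),\qquad P_1(v_j),\qquad\nabla P_1(v_j)+\beta_j\nabla P_0(v_j).
$$
Set $\beta_j=0$ for $j\le q$. For $j>q$, divide the last expression by $\beta_j$ and let $\beta_j\to\infty$. The limiting functionals separate into independent ones on $V_0$ and on $V_1$. So the functionals are independent for large finite $\beta_j$.

Let $\chi(\alpha)$ be $1$ on $\mathcal B_0$ and $0$ on $\mathcal B_1$. It follows that there is a set $\mathcal A\subset\mathcal B_0\cup\mathcal B_1$ of size $(w+2)K'$ for which the determinant $H_0$ of values and gradients of the monomials $v^\alpha\beta^{\chi(\alpha)}$ is a nonzero polynomial. It has integer coefficients and degree at most $N+CK$.

*Step 3: return to tanh.* The Taylor coefficient of tanh of odd order $i$ has modulus at least $(2/\pi)^{i+1}$. Hence the coefficient of $u^\alpha$ in $\tanh(v^\top u+\beta)$ is
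$$
\kappa_\alpha v^\alpha\beta^{\chi(\alpha)}\big(1+O(\beta^2)\big),\qquad|\kappa_\alpha|\ge(2/\pi)^{|\alpha|+2}.
$$
By multilinearity, the part of $H$ of lowest degree in $\beta$ is $H_0\prod_{\mathcal A}\kappa_\alpha$. A nonzero coefficient of $H_0$ has modulus at least one. ∎

Call a network with $K_0$ neurons *regular* if its parameter derivatives are linearly independent and $h_\phi$ has rank $w$ at the center $x_0$ of $\mathcal X$. Almost every network is regular, by Lemma S1 and because no earlier layer is narrower than $w$.

**Lemma S6.** *Fix regular networks for $c$ and $\tau$. There are constants $\rho_0$ and $C$ with the following property. For $1/n\le\rho\le\rho_0$, one can add $K'$ neurons to each network, with $|a_j|\le2/n$ and $\|v_j\|_\infty,|b_j|\le2(w+1)\rho$, so that*
$$
J\ge\rho^{2N}e^{-C\mathcal E}.
$$

*Proof.* The Jacobian is block triangular. By the Cauchy–Binet formula, $J$ is at least the volume of the $c$-columns on the control arm times that of the $\tau$-columns on the treated arm. So we treat one network on one arm, write $F$ for its exterior product, and show that $\|F\|\ge\rho^Ne^{-C\mathcal E}$ can be achieved.

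*Step 1: reading Taylor coefficients from the sample.* Put $h_0=h(x_0)$. Complete $h-h_0$ to analytic coordinates $u\in\mathbb R^d$ near $x_0$, using $d-w$ coordinates of $x-x_0$. Let $g_1,\dots,g_{p_0}$ be the parameter derivatives of the fixed network. Choose $p_0$ multi-indices $\mathcal A_0\subset\mathbb N^d$ on which their Taylor coefficients form an invertible matrix. Let $m_0$ be the largest degree in $\mathcal A_0$. Take $\mathcal A\subset\mathbb N^w\times\{0\}$ from Lemma S5, and put $m'=(w+2)m_1+1$.

Let $Q=[-r,r]^w\times[-r',r']^{d-w}$, with $0<r'\le r$, be a fixed box in the $u$ coordinates that lies inside $\mathcal X$. Let $\mathbf r$ be its vector of half-sides. Consider the functions
$$
g=P(h-h_0)+\sum_i\gamma_ig_i,\qquad\deg P\le m',
$$
with Taylor coefficients $g_\alpha$. For small $r$, the Taylor polynomial of degree $m'$ approximates $g$ on $Q$ within $C(Lr)^{m'}\|\gamma\|$, where $L$ depends only on the fixed network.

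For a polynomial of degree $m'$ and a measurable $E\subset Q$, the inequality of Brudnyi and Ganzburg (1973) bounds its supremum on $Q$ by $(4d|Q|/|E|)^{m'}$ times its supremum on $E$. On $[-1,1]^d$, its coefficients are at most $C^{m'}$ times its supremum. So there is a constant $C_d$, depending only on $d$, such that for $|\alpha|\le m'$ the bound
$$
|g|\ge C_d^{-m'}\mathbf r^\alpha|g_\alpha|-C(Lr)^{m'}\|\gamma\|
$$
holds on at least half of $Q$.

The functions $g$ form a vector space of dimension $O(K)$. The superlevel sets of $|g|$ therefore have Vapnik–Chervonenkis dimension $O(K)=o(n)$. By the uniform law of large numbers, every such set that covers half of $Q$ contains a sample point of the arm.

Choose $r$ with $C_dLr\le1/2$. Then
$$
|g_\alpha|\le\mathbf r^{-\alpha}\big(C_d^{m'}\|g\|+C2^{-m'}\|\gamma\|\big),
$$
where $\|g\|$ is the Euclidean norm of the sample values. The Hahn–Banach theorem gives linear functionals $\lambda_\alpha$ of the sample values with
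$$
\|\lambda_\alpha\|\le\mathbf r^{-\alpha}C_d^{m'},\qquad|\lambda_\alpha(g)-g_\alpha|\le C\mathbf r^{-\alpha}2^{-m'}\|\gamma\|. \tag{S5}
$$
In particular, they are exact on polynomials in $h-h_0$ of degree at most $m'$. Also $\prod_{\mathcal A_0\cup\mathcal A}\|\lambda_\alpha\|\le e^{CN}$.

*Step 2: a large coefficient of $F$.* Regard $F$ as a function of the new parameters $(a_j,v_j,\beta_j)$. After column operations, the coefficient of $\prod_ja_j^{w+1}$ in $F$ is the exterior product of $g_1,\dots,g_{p_0}$ and the functions in Lemma S5. Applying the functionals $\lambda_\alpha$, $\alpha\in\mathcal A_0\cup\mathcal A$, to these columns gives a determinant $\widetilde H(v,\beta)$.

Take the monomial supplied by Lemma S5. Its degree in each $v_j$ is at most $(w+2)m_1$. Its coefficient in $\widetilde H$ therefore involves only those terms of the new columns that have degree at most $m'$ in $u$. On these terms the $\lambda_\alpha$ are exact.

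Expand along the $p_0$ fixed columns. If the new columns receive the rows $\mathcal A'$, their minor of Taylor coefficients is homogeneous in $v$ of degree $\sum_{\mathcal A'}|\alpha|-wK'$. Every index in $\mathcal A_0$ has smaller degree than every index in $\mathcal A$, so only $\mathcal A'=\mathcal A$ contributes to our monomial. Its coefficient in $\widetilde H$ is thus its coefficient in $H$ times $\pm\det[\lambda_\alpha(g_i)]_{\alpha\in\mathcal A_0}$. By (S5), this last determinant has a nonzero limit.

So $F$ has a Taylor coefficient of norm at least $e^{-CN}$, of degree at most $N+CK$ in $(v,\beta)$ and degree $(w+1)K'$ in $a$.

*Step 3: a real point.* By Cauchy's estimate, $\|F(\xi)\|\ge\rho^Ne^{-C\mathcal E}$ at some complex point $\xi$ with $|a_j|\le1/n$ and $\|v_j\|_\infty,|\beta_j|\le\rho$. Set $G(s)=F(\operatorname{Re}\xi+s\operatorname{Im}\xi)$ and $\Lambda=C_{[0,1]}$. If $\rho_0$ is small, (S3) and (S1) give
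$$
\|G(s)\|\le e^{Cp\log n}(C\rho)^{N(K')}\le\rho^Ne^{C\mathcal E}\qquad\text{for }|s|\le\Lambda .
$$
Lemma S2 with $s_0=\sqrt{-1}$ gives a real $s\in[0,1]$ with $\|G(s)\|\ge\rho^Ne^{-C\mathcal E}$. Finally set $b_j=\beta_j-v_j^\top h_0$. ∎

**Remark S1.** The constants in Lemma S6 depend on the design only through $x_0$ and $r$. The value of $r'$ and the bounds on the density affect only how large $n$ must be.

### §1.5 The Volume Rewards Larger Slopes

In the ball, $|\tanh u|\le|u|$ and the Cauchy–Schwarz inequality give
$$
\sup_{\mathcal X}|g-\mu|\le\sqrt{w+1}\,R\,\|a\|. \tag{S6}
$$
The next lemma uses the principle behind the incomplete polynomials of Lorentz (1977). A function whose order of vanishing nearly equals its effective degree grows like a pure power.

**Lemma S7.** *Consider the ball, and suppose $\liminf N/n>0$. Fix $C_1>0$, $a_0\in(0,R)$ and $\delta\in(0,1/2)$, and put $\gamma=a_0^2/(6R^2)$. For large $n$ the following holds for every $\theta\in\Theta$. If $J(\theta)\ge K^{-N}e^{-C_1N}$ and one of the networks has $\|a\|\ge a_0$, then there is a $\theta'\in\Theta$ with*
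$$
J(\theta')\ge e^{\gamma\delta N/2}J(\theta),\qquad\|f_{\theta'}-f_\theta\|_\infty\le C\delta,
$$
*where $C$ depends only on $R$ and $w$.*

*Proof.* Here $p\log n=o(N)$. In the network with $\|a\|\ge a_0$, first replace $a$ by $(1-\delta)a$. Each Jacobian column is unchanged or multiplied by $1-\delta$, so $J$ falls by a factor of at most $2^p$. The squared norm of the parameters falls by at least $\delta a_0^2$.

Order the neurons by decreasing $\|v_j\|$, and put $q=\lceil K/\log K\rceil$. For $j>q$,
$$
|v_j^\top h|\le R\sqrt{w/q}=:\frac1{2\Lambda}.
$$
Replace these $v_j$ by $sv_j$, and call the resulting exterior product $F(s)$. For $s\in I=[1+\gamma\delta,1+2\gamma\delta]$ we have $(s^2-1)R^2\le\delta a_0^2$, so the parameter stays in the ball. By the Cauchy–Schwarz inequality, the two changes move $f_\theta$ by at most $C\delta$.

Let $N'=N(K-q)=N-O(N/\log K)$. Apply (S3) to the rescaled neurons and (S4) to the other network. This gives
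$$
\|F(s)\|\le K^{-N/2}e^{CN}(|s|/\Lambda)^{N'}\qquad\text{for complex }|s|\le\Lambda .
$$
Hence $G(s)=s^{-N'}F(s)$ is holomorphic on this disc. Since $\log\Lambda=\frac12\log K-O(\log\log K)$,
$$
\sup\|G\|\le K^{-N}e^{CN\log\log K}\le e^{C'N\log\log K}\|G(1)\| .
$$
Apply Lemma S2 with $s_0=1$, noting that $A/\log\Lambda=o(N)$. It gives an $s\in I$ with $\|G(s)\|\ge e^{-o(N)}\|G(1)\|$. Therefore
$$
\|F(s)\|\ge(1+\gamma\delta)^{N'}e^{-o(N)}J(\theta)\ge e^{\gamma\delta N/2}J(\theta).\qquad∎
$$

### §1.6 Proofs of the Theorems

**Proof of Theorem 3.1(i) and Theorem 3.2(i).** Fix $\eta>0$. Choose regular networks that satisfy the constraints strictly and are uniformly within $\eta/10$ of $c_0$ and $\tau_0$. Apply Lemma S6 with $\rho=\rho_1K^{-1/2}$ for the ball and $\rho=\rho_1$ for the box. If the constant $\rho_1$ is small, the resulting parameter $\theta^*$ lies in $\Theta$. The added neurons change each function by $O(K/n)$, so $D(\theta^*)\le\eta/3$. Moreover,
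$$
J(\theta^*)\ge K^{-N}e^{-C\mathcal E}\ \ \text{(ball)},\qquad J(\theta^*)\ge e^{-C\mathcal E}\ \ \text{(box)}. \tag{S7}
$$
Use (S4) for the ball and $J\le e^{Cp\log n}$ for the box. In both cases $\sup J/J(\theta^*)\le e^{C\mathcal E}$. When $N=o(n)$, Lemma S3 gives
$$
\Pi_n(D>\eta)\le\exp\{o(n)-n\eta^2/(6\sigma^2)\}.\qquad∎
$$

**Proof of Theorem 3.1(ii).** Now $n=O(N)$. The empirical distance from $f_0$ to the functions of $t$ alone has a positive limit. By (S6), there are $\eta_0,a_0>0$ such that $D(\theta)\le\eta_0$ forces $\|a\|\ge a_0$ in one of the networks.

Take $\eta<\min(\eta_0,1/2)$, and let $\theta$ maximize $J$ on $S=\{D\le\eta\}$. Fix a point $\theta^*$ satisfying (S7), whose construction did not use $N=o(n)$. Choose $C_1$ large.

If $J(\theta)<K^{-N}e^{-C_1N}$, Lemma S3 with $\theta'=\theta^*$ gives $\Pi_n(S)\le e^{-N}$. Otherwise, take $\theta'$ from Lemma S7 with $\delta=\eta$. Lemma S3 then gives
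$$
\Pi_n(S)\le\exp\{o(N)-\gamma\eta N/2+Cn\eta^2\}.
$$
Neither $\gamma$ nor $C$ depends on $\eta$. For small $\eta$, the right side is at most $e^{-\gamma\eta N/4}$. ∎

**Proof of Theorem 3.1(iii).** Fix a small $a_0>0$, and let $S$ be the set where $\|a\|\ge a_0$ in at least one network. Repeat the preceding argument with $\delta=1/4$. By (S6), $D$ is bounded on $\Theta$, so the likelihood terms are $O(n)=o(N)$. Hence $\Pi_n(S)$ is exponentially small in $N$.

Outside $S$, each network is within $Ca_0$ of its intercept, by (S6). The function $J$ does not depend on the intercepts. Given the other parameters, $(\mu_c,\mu_\tau)$ therefore has the Gaussian law of a linear regression on $(1,t)$, truncated to $[-M,M]^2$. The covariance of this Gaussian is $O(1/n)$. Its mean is within $Ca_0+o(1)$ of $(\mathbb E(Y\mid T=0),\Delta)$, which is interior to the square. Since $a_0$ is arbitrary, the result follows. ∎

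**Proof of Theorem 3.2(ii).** Let $X$ be uniform on $[-\delta,\delta]^w\times[-1,1]^{d-w}$, where the constant $\delta$ will be chosen below. Let $T$ be an independent fair coin, and take
$$
c_0(x)=\tfrac R2\sum_{k\le w}\tanh\big(\tfrac R2\tanh(\tfrac R2x_k)\big),\qquad\tau_0=c_0 .
$$

*Lower bound.* Fix a regular network in the interior of the box whose first-layer weights on $x_{w+1},\dots,x_{2w}$ form an invertible matrix. In Lemma S6, complete $h-h_0$ by the other coordinates of $x$. Then $r$ can be chosen independently of $\delta$, with $r'=\min(r,\delta)$. By Remark S1, there is a $\theta^*\in\Theta$ with $D(\theta^*)=O(1)$ and $J(\theta^*)\ge e^{-C_0N}$, where $C_0$ does not depend on $\delta$.

*Upper bound.* Let $U$ be the span of the first $w$ coordinate vectors. For each $\delta$ there is an $\eta_0>0$ with the following property. If $W$ is a $w\times d$ matrix and some function of $Wx$ is within $\eta_0$ of $c_0$ in $L^2$, then every row $W_k$ is within $\delta\|W_k\|$ of $U$.

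To see this, suppose otherwise. Then $c_0$ is an $L^2$ limit of functions that are constant along $U_i^\perp$, where the $w$-dimensional subspaces $U_i$ converge to some $U'\ne U$. The distributional derivatives of $c_0$ along $U'^\perp$ then vanish. This is impossible, because the gradients of $c_0$ span $U$.

Clip $c_\theta$ at $\pm\|c_0\|_\infty$. By Hoeffding's inequality and the net in Lemma S3, its empirical and population squared errors on the control arm differ by $o(1)$, uniformly in $\theta$. So for small $\eta$, the condition $D\le\eta$ forces the first-layer matrix of $c_\theta$ to have the property above. Then $|W_k^\top x|\le C\delta$ on $\mathcal X$, and hence $|v_j^\top(h(x)-h(0))|\le C\delta$, with $C$ independent of $\delta$. By (S3),
$$
J\le(C\delta)^Ne^{o(N)}\qquad\text{on }\{D\le\eta\}.
$$
Choose $\delta$ with $C\delta\le e^{-C_0-1}$. Lemma S3 gives $\Pi_n(D\le\eta)\le e^{-N+o(N)}$. ∎

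**Proof of Theorem 3.3.** For (i), use the proof of Lemma S3 with $J\equiv1$. Take $\theta'$ to be the true parameter padded with zeros.

For (ii), the bound (S2) still holds. Put $p'=2\{(d+1)K+1\}$. Write each neuron as $\pm(\omega_j^\top\tilde x)_+$, where $\tilde x=(x,1)$. The least squared parameter norm that realizes it is $2\|\omega_j\|$.

Each neuron has at most $(n+1)^{d+1}$ activation patterns on the sample. Given all signs and patterns, $f_\theta$ is linear in the $\omega_j$ and the intercepts. So $\mathcal Z_n$ lies in at most $e^{Cp\log n}$ affine spaces of dimension at most $p'$. It has diameter $O(\sqrt n)$, so its $p'$-dimensional measure is at most $e^{Cp\log n}$.

For a lower bound, choose a cube in $\mathcal X$ that meets no true hyperplane. Cut it into $K'+1$ equal slabs by hyperplanes $x_1=\gamma_j$, and add the neurons $n^{-1}(x_1-\gamma_j)_+$ to each true network. The result lies strictly inside the ball and has $D=O(K/n)$. With probability tending to one:

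- no sample point is within $n^{-3}$ of any of the hyperplanes;
- each slab contains points of both arms in each of its corner boxes of relative side $1/(4d)$, since $n/K\gg\log n$.

By the first property, changing the coefficients by at most $n^{-5}$ preserves all activation patterns. The map to the sample values is linear on this cube of coefficients. We bound its least singular value one network and one arm at a time.

Suppose $g=\mu+\sum_j\mathbf 1_{H_j}A_j$ is bounded by one on the arm, where the $H_j$ are the active half-spaces and the $A_j$ are affine. By the second property, the affine function that equals $g$ on a slab has coefficients $O(K)$. Comparing adjacent slabs, the $A_j$ of the added neurons have coefficients $O(K)$. The remaining terms therefore sum to $O(K^2)$ on the sample. They are combinations of finitely many fixed functions, which are linearly independent because the true hyperplanes are distinct and meet the interior of $\mathcal X$. By the law of large numbers for their Gram matrix, their coefficients are $O(K^2)$.

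By block triangularity, the least singular value for the two networks together is at least $n^{-C}$. Thus $\mathcal Z_n$ has dimension $p'$, and
$$
\nu(D\le CK/n)\ge e^{-Cp\log n}.
$$
Combining the two volume bounds with (S2) gives $\Pi_n(D>\eta)\le\exp\{Cp\log n-n\eta^2/(4\sigma^2)\}$ for every $\eta>0$. ∎

## References

Abbott, M. C. and Machta, B. B. (2023). Far from asymptopia: unbiased high-dimensional inference cannot assume unlimited data. arXiv:2205.03343.

Alexander, J. and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *J. Algebraic Geom.* 4, 201–222.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Draisma, J. (2008). A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 349–363.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 507–555.

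Grohs, P. and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.

Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111, 1346–1361.

Kim, S. and Liang, F. (2025). Extended fiducial inference for individual treatment effects via deep neural networks. arXiv:2505.01995.

Kong, I. and Kim, Y. (2024). Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. arXiv:2403.14225.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B* 83, 911–938.

Liang, F., Kim, S. and Sun, Y. (2025). Extended fiducial inference: toward an automated process of statistical inference. *J. R. Stat. Soc. B* 87. arXiv:2407.21622.

Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, Academic Press.

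Polson, N. and Ročková, V. (2018). Posterior concentration for sparse deep learning. arXiv:1803.09138.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

Quinn, K. N., Abbott, M. C., Transtrum, M. K., Machta, B. B. and Sethna, J. P. (2023). Information geometry for multiparameter models: new perspectives on the origin of simplicity. arXiv:2111.07176.

Quinn, K. N., Wilber, H., Townsend, A. and Sethna, J. P. (2019). Chebyshev approximation and the global geometry of model predictions. *Phys. Rev. Lett.* 122, 158302.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 553–583. arXiv:math/0111135.

Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Ann. Math. Statist.* 30, 877–880.

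Vlačić, V. and Bölcskei, H. (2019). Neural network identifiability for a family of sigmoidal nonlinearities. arXiv:1906.06994.

Watanabe, S. (2001). Algebraic information geometry for learning machines with singularities. *Advances in Neural Information Processing Systems* 13.

Waterfall, J. J. et al. (2006). Sloppy-model universality class and the Vandermonde matrix. *Phys. Rev. Lett.* 97, 150601.
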